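# The sample complexity of existence of the maximum likelihood estimator under arbitrary designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that the maximum likelihood estimator (MLE) exists in log-linear models under product-multinomial sampling, a class containing logistic regression and the $\beta$, Rasch, Bradley–Terry and $p_1$ models. When the cell probabilities are bounded below, we determine the sample size needed for existence, up to constants depending only on that bound. For every equally replicated fixed design, it is given by a count of minimal sets of strata, which in binomial models correspond to the facets of the model polytope. For every i.i.d. random design, it is given by a dimension term plus a local entropy. At arbitrary parameters, we bound the probability of nonexistence through the Fisher information, with the optimal constant in the exponent. This bound extends to all full exponential families with independent observations of finite variance. In product-multinomial models it implies that the MLE exists with probability tending to one whenever some estimator of the log-odds is locally uniformly consistent in the maximum norm.

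*Key words:* existence of the MLE, $\beta$-model, logistic regression, facial sets, sample complexity.

## 1. Introduction

Models for networks, paired comparisons and item responses have many parameters and few observations per cell, and their likelihood often has no maximizer. For a given data set the phenomenon is well understood: it occurs when the sufficient statistic lies on the boundary of a polytope [Barndorff-Nielsen (1978), Albert and Anderson (1984), Geyer (2009), Fienberg and Rinaldo (2012)]. Much less is known about the probability of this event.

Rinaldo, Petrović and Fienberg (2013) studied this probability for the $\beta$-model of Chatterjee, Diaconis and Sly (2011), allowing each dyad to be observed $N$ times. They proposed that existence of the MLE measures the sample complexity of a model and marks the range in which inference is possible. They also suggested that the difficulty of a model is reflected in the number of faces of its polytope. Their bounds use an explicit list of facets, and they noted that such an analysis appears very difficult for the $p_1$ model.

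Other results mostly concern particular designs. For logistic regression, Cover (1965) treated fair coins and covariates in general position. Candès and Sur (2020) found the threshold for Gaussian covariates, and Chardon, Lerasle and Mourtada (2024) gave finite sample bounds for Gaussian and other regular covariates. Bong and Rinaldo (2022) gave a Fisher information condition for the Bradley–Terry model. Vojnović and Wang (2026) obtained sufficient conditions for hypergraph $\beta$-models, of the right order for complete and uniformly random designs. For general i.i.d. samples, the convex hull bounds of Hayakawa, Lyons and Oberhauser (2023) leave a gap of the order of the dimension.

In this article we turn the proposals of Rinaldo, Petrović and Fienberg into theorems that make no structural assumption on the design. Our contributions are as follows.

- For a fixed design with cell probabilities bounded below, the number of replications needed for existence is of order $1+\max_k k^{-1}\log A_k$. In binomial models, $A_k$ is the number of co-facial sets of size $k$ that belong to facets. The leading constants in our upper and lower bounds are both attained (Theorem 4.1).
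- For a random design with cell probabilities bounded below, we determine the order of the required sample size for every covariate distribution, with no logarithmic gap (Theorem 4.2).
- At arbitrary parameters, we bound the probability of nonexistence and the expected number of nonestimable parameters by an explicit function of the Fisher information (Theorem 5.1). The first bound extends to general exponential families with independent observations (Theorem 5.2).
- If any estimator recovers all log-odds to accuracy $\varepsilon$ near the true parameter, then the MLE fails to exist with probability at most $8e^{-c/\varepsilon^2}$, for an absolute constant $c>0$ (Theorem 5.3).

Section 2 describes the models. Section 3 compares nonexistence of the MLE with loss of identifiability under random deletion of observations, which lets us avoid describing the polytope. Section 4 treats sample complexity and Section 5 arbitrary parameters. Section 6 discusses limitations, and Section 7 contains the proofs.

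## 2. The models

There are $m$ *strata*, each with at least two and at most $b$ cells. Cell $y$ of stratum $s$ carries a vector $a_{s,y}\in\mathbb R^d$ and has probability
$$
p_{s,y}=\frac{\exp(a_{s,y}^\top\theta)}{\sum_{y'}\exp(a_{s,y'}^\top\theta)},\qquad \theta\in\mathbb R^d .
$$
We observe $N_s\ge1$ trials in stratum $s$, and all trials are independent. The sufficient statistic $T$ is the sum, over all trials, of the vector of the observed cell. Its convex support is the polytope
$$
P=\sum_sN_s\operatorname{conv}\{a_{s,y}\}_y .
$$

A *contrast* $\alpha$ is an unordered pair $\{y,y'\}$ of cells in one stratum $s$. Put
$$
z_\alpha=a_{s,y}-a_{s,y'},\qquad \mu_\alpha=N_s\,p_{s,y}\,p_{s,y'} .
$$
The sign of $z_\alpha$ is immaterial, and we ignore contrasts with $z_\alpha=0$. The log-odds of the model are the numbers $z_\alpha^\top\theta$, and the Fisher information is
$$
V=\sum_\alpha\mu_\alpha z_\alpha z_\alpha^\top. \tag{1}
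$$
Let $L_s$ be the span of the vectors $z_\alpha$ of stratum $s$, so that $\dim L_s\le b-1$. For fixed designs we assume identifiability, that is, $\sum_sL_s=\mathbb R^d$.

We say that the MLE exists if the likelihood has a unique maximizer. This happens if and only if $T\in\operatorname{int}(P)$ [Barndorff-Nielsen (1978), Theorem 9.13]. Let $K$ be the cone generated by $P-T$. The set $P-T$ is a Minkowski sum of convex sets containing the origin, one for each trial. Hence
$$
K=\sum_{\text{trials}}K_{s,y},\qquad K_{s,y}=\operatorname{cone}\{a_{s,y'}-a_{s,y}\}_{y'}, \tag{2}
$$
where $(s,y)$ is the outcome of the trial. The MLE exists if and only if $K=\mathbb R^d$.

In general, $K\cap(-K)$ is the linear space parallel to the smallest face of $P$ containing $T$. We call $v^\top\theta$ *estimable* if $v\in K\cap(-K)$. These are the linear functions determined by the extended MLE. The number of nonestimable parameters is $D=\operatorname{codim}(K\cap(-K))$.

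### Binomial models and the $\beta$-model

When $b=2$, each stratum has one contrast $z_s$ and a success probability $p_s$, and the model is logistic regression. In the generalized $\beta$-model on $n$ nodes, the strata are the sampled dyads $\{i,j\}$, and $z_{i,j}$ is the sum of the $i$th and $j$th unit vectors. This model is identifiable if and only if the graph of sampled dyads has no bipartite component, where an isolated node counts as bipartite. The $p_1$ model has one stratum with four cells for each dyad.

## 3. Existence of the MLE and loss of identifiability

We compare $K$ with two random linear subspaces.

For the first, each trial independently selects at most one contrast of its stratum, and selects $\alpha$ with probability $\pi_\alpha$. We require
$$
\sum_{\alpha\ni y}\pi_\alpha\le p_{s,y}\qquad\text{for every cell }(s,y). \tag{3}
$$
Let $S$ be the span of the selected vectors $z_\alpha$. The choice $\pi_\alpha=p_{s,y}p_{s,y'}$ always satisfies (3), and we use it unless we say otherwise. In binomial models one may also take $\pi_s=\min\{p_s,1-p_s\}$.

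For the second, each stratum is deleted independently with probability
$$
\epsilon_s=\Bigl(\min_yp_{s,y}\Bigr)^{N_s}.
$$
Let $U$ be the sum of the spaces $L_s$ over the remaining strata.

**Theorem 3.1.** *For every design, identifiable or not, every $\theta$ and every $v\in\mathbb R^d$,*
$$
\mathbb P(v\notin U)\le\mathbb P(v^\top\theta\text{ is not estimable})\le2\,\mathbb P(v\notin S).
$$
*Moreover,*
$$
\mathbb P(U\ne\mathbb R^d)\le\mathbb P(\text{the MLE does not exist})\le2\,\mathbb P(S\ne\mathbb R^d).
$$

In a binomial model with $\theta=0$ and $\pi_s=1/2$, the spaces $S$ and $U$ have the same law, so the bounds agree within a factor of two.

For another illustration, take logistic regression with $N_s=1$ and any $d$ covariate vectors linearly independent. Then, for every $\theta$,
$$
\mathbb P(\text{the MLE does not exist})\le2\,\mathbb P(B<d), \tag{4}
$$
where $B$ is a sum of independent Bernoulli variables with means $\min\{p_s,1-p_s\}$. Thus the MLE is likely to exist once the Bayes classifier is likely to make $d$ errors.

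The proof replaces one trial at a time, a method used by McDiarmid (1981) to compare directed and undirected percolation. For fair coins, closely related counting identities are known for hyperplane arrangements [Zaslavsky (1975)] and graph orientations [Kozma and Moran (2013)].

## 4. The boundary of $P$ and the sample complexity

### 4.1. Fixed designs

A *cut* is a minimal set of strata whose removal destroys identifiability. In a binomial model $P$ is a zonotope, and the cuts are exactly the co-facial sets of its facets, each shared by two opposite facets. Let $\mathcal C$ be the set of cuts and $A_k$ the number of cuts of size $k$. Define
$$
\Phi(x)=\sum_{C\in\mathcal C}\prod_{s\in C}x_s,\qquad \kappa=\max_{k:\,A_k\ge1}\frac{\log A_k}{k}.
$$
Let $\bar\epsilon_s$ be the probability that stratum $s$ has an empty cell.

**Theorem 4.1.** *Let $\gamma=1/(eb)$. For every identifiable design and every $\theta$,*
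$$
\frac{\Phi(\gamma\epsilon)}{1+\Phi(\gamma\epsilon)}\le\mathbb P(\text{the MLE does not exist})\le\Phi(\bar\epsilon). \tag{5}
$$
*If $N_s=N$ for all $s$ and all cell probabilities are at least $\delta>0$, then*
$$
1-2b\,e^{\kappa}(1-\delta)^N\le\mathbb P(\text{the MLE exists})\le b\,e^{1-\kappa}\delta^{-N}. \tag{6}
$$

In the setting of (6), let $N^*$ be the least $N$ for which the MLE exists with probability at least $1/2$. Then
$$
\frac{\kappa-\log(2eb)}{\log(1/\delta)}\le N^*\le1+\frac{\kappa+\log(4b)}{\log(1/(1-\delta))}. \tag{7}
$$
Since $b\le1/\delta$, it follows that $N^*$ is of order $1+\kappa$, with constants depending only on $\delta$. For binomial models at $\theta=0$, we obtain $N^*=\kappa/\log2+O(1)$, uniformly over all designs.

Both coefficients of $\kappa$ in (7) are attained. The following binomial examples have all success probabilities equal to a fixed $\delta\le1/2$, and $m\to\infty$.

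- In the saturated model, $\kappa=\log m$ and the MLE exists with probability $(1-\delta^N-(1-\delta)^N)^m$. The upper coefficient is attained.
- Let $z_1,\dots,z_{m-1}$ be the unit vectors of $\mathbb R^{m-1}$, and let $z_m$ be their average. Every pair of strata is a cut, so $\kappa=\log m+O(1)$. If stratum $m$ has no empty cell, a separating direction has coordinate sum zero. It then has a positive coordinate, which requires a stratum with only successes. Nonexistence therefore has probability at most $(1-\delta)^N+m\delta^N$, and the lower coefficient is attained.

So the number of facets does govern the sample complexity, once each facet is discounted by the size of its co-facial set. For the $\beta$-model on the complete graph, the facet normals have entries in $\{0,\pm1\}$. At most $(2n)^j$ of them have $j$ nonzero entries, and their co-facial sets have size of order $jn$. Hence $\kappa=O(\log n/n)$, although there are exponentially many facets.

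### 4.2. Random designs

Now draw $N$ strata independently from a distribution $\nu$ on an arbitrary measurable space, with $a_{s,y}$ measurable in $s$, and observe one trial in each. This includes logistic regression with any covariate distribution. There may be infinitely many cuts, so we replace their number by a packing number.

For a subspace $H\subseteq\mathbb R^d$, let $C(H)=\{s:L_s\not\subseteq H\}$. Given a finite measure $\xi$ on the strata and $w>0$, let $\mathcal H(w)$ be the family of subspaces with $\xi(C(H))\le w$. Let

- $J(w)$ be the largest codimension of a member of $\mathcal H(w)$;
- $M(w)$ be the largest size of a subfamily of $\mathcal H(w)$ in which $\xi(C(H)\triangle C(H'))>w/8$ for all distinct $H,H'$.

Define
$$
\chi(\xi)=\sup_{w>0}\frac{J(w)+\log M(w)}{w}\in(0,\infty].
$$
Note that $\chi(t\xi)=\chi(\xi)/t$ for $t>0$.

**Theorem 4.2.** *For every $\nu$ and $\theta$, the following hold.*

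(i) *Let $q$ be measurable with $0<q_s\le\min_yp_{s,y}$, and let $q\nu$ be the measure with density $q$ with respect to $\nu$. Then*
$$
\mathbb P(\text{the MLE does not exist})\le24\exp\Bigl\{-\frac{N}{1024\,\chi(q\nu)}\Bigr\}.
$$

(ii) *If the MLE exists with probability at least $1/2$, then $N\ge\chi(\nu)/(2100\,b)$.*

*In particular, if all cell probabilities are at least $\delta$, the least such $N$ lies between $c_1\chi(\nu)/b$ and $c_2\chi(\nu)/\delta$, for absolute constants $c_1,c_2>0$.*

Both terms in $\chi$ are needed. If the covariates of a logistic regression give no mass to any hyperplane, then $M(w)\le2$, and the codimension term makes $\chi(\nu)$ of order $d$. If they are uniform on the $d$ unit vectors, the codimension term is still $d$, but $M(1/d)=d+1$ contributes the coupon collector's $d\log d$.

### Discussion and comparison with previous work

For general monotone events, first moment calculations locate a threshold only up to a logarithmic factor, even after optimizing over covers [Park and Pham (2024)]. Here linear dependence removes that factor. The closest precedent we know for the counting step in (5) is Samorodnitsky's (2020) bound on the weight distribution of a binary linear code in terms of its performance under erasures. Our step applies to arbitrary real subspaces, and counts cuts by a randomized procedure in the spirit of Karger and Stein (1996). The extremal set in the proof of Theorem 4.2(i) plays a role similar to the maximal link in Alweiss, Lovett, Wu and Zhang (2021).

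## 5. Finite sample bounds at arbitrary parameters

We return to fixed designs and drop all restrictions on the probabilities. Let
$$
R_\alpha=z_\alpha^\top V^{-1}z_\alpha,\qquad \ell_\alpha=\mu_\alpha R_\alpha,\qquad \Lambda=\sum_\alpha\ell_\alpha\,e^{-1/R_\alpha}.
$$
Here $R_\alpha$ is the Cramér–Rao bound for the log-odds $z_\alpha^\top\theta$, and $\ell_\alpha$ is its leverage. The leverages sum to $d$, so $\Lambda\le d\exp(-1/\max_\alpha R_\alpha)$.

**Theorem 5.1.** *For every identifiable design and every $\theta$,*
$$
\mathbb P(\text{the MLE does not exist})\le2\Lambda,\qquad \mathbb E\,D\le11\Lambda .
$$

The constant in the exponent cannot be improved. In the saturated binomial model with common $N$ and $p$, we have $\Lambda=de^{-Np(1-p)}$ and $\mathbb ED=d(p^N+(1-p)^N)$. These are asymptotically equal if $N\to\infty$ and $Np^2\to0$. If also $\Lambda\to0$, they are asymptotic to the probability of nonexistence.

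The first inequality does not need a finite sample space. Put $\varphi(r)=re^{-1/r}$ and $\varphi(0)=0$.

**Theorem 5.2.** *Let $X_1,\dots,X_m$ be independent random vectors in $\mathbb R^d$ with finite second moments, and suppose that their sum $T$ has nonsingular covariance $V$. Let $X_s'$ be an independent copy of $X_s$. The probability that $T$ is not in the interior of its convex support is at most*
$$
\sum_{s=1}^m\mathbb E\,\varphi\bigl((X_s-X_s')^\top V^{-1}(X_s-X_s')\bigr).
$$
*Hence this sum bounds the probability of nonexistence of the MLE in any full exponential family with canonical statistic $T$.*

### 5.1. Accurate estimation implies existence

Let $\|h\|=\max_\alpha|z_\alpha^\top h|$, the largest change in log-odds caused by $h$.

**Theorem 5.3.** *Consider an identifiable product-multinomial model, a parameter $\theta$ and $0<\varepsilon\le1/64$. Suppose that some estimator $\tilde\theta$ satisfies*
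$$
\mathbb P_{\theta'}\bigl(\|\tilde\theta-\theta'\|\le\varepsilon\bigr)\ge3/4\qquad\text{whenever }\|\theta'-\theta\|\le4\varepsilon .
$$
*Then $\Lambda\le4\cdot2^{-1/(64\varepsilon)^2}$ at $\theta$, and consequently*
$$
\mathbb P_\theta(\text{the MLE does not exist})\le8\cdot2^{-1/(64\varepsilon)^2}.
$$

The bound involves neither the dimension nor the number of cells. Along any sequence of models, if some estimator is consistent in $\|\cdot\|$ uniformly over the unit ball around $\theta$, then the MLE exists with probability tending to one. A single fair coin shows that the order $\varepsilon^{-2}$ is optimal.

The converse is false. Take $3d$ covariate vectors in general position, with $N_s=1$ and $\theta=0$. By (4), the MLE exists with probability tending to one as $d\to\infty$. But Jensen's inequality gives $\Lambda\ge de^{-3/4}$, so for large $d$ no estimator satisfies the hypothesis of Theorem 5.3.

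### 5.2. Network models

**Corollary 5.4.** *In an identifiable generalized $\beta$-model on $n$ nodes, suppose that every cut $C$ satisfies*
$$
\sum_{\{i,j\}\in C}N_{i,j}\,p_{i,j}(1-p_{i,j})\ge\lambda .
$$
*Then the MLE exists with probability at least $1-2ne^{-\lambda/2}$.*

For $N_{i,j}=1$ this allows expected degrees of order $\log n$, while Theorem 5.1 of Rinaldo, Petrović and Fienberg (2013) requires order $\sqrt{n\log n}$.

The $p_1$ model with constant reciprocation can be treated without its polytope. Let $n\ge3$, so that $d=2n$. Relative to the null dyad, the log-odds are $\eta_{i,j}$, $\eta_{j,i}$ and $\eta_{i,j}+\eta_{j,i}+\rho$, where $\eta_{i,j}$ is a sender effect plus a receiver effect. Suppose that in every dyad the weights $\mu_\alpha$ of these three contrasts are at least $q$, $q$ and $q/n$.

A vector $h=(\eta,\rho)$ with $h^\top Vh\le1$ then satisfies
$$
\sum_{i\ne j}\eta_{i,j}^2\le1/q,\qquad \sum_{i<j}(\eta_{i,j}+\eta_{j,i}+\rho)^2\le n/q .
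$$
By symmetry, the projection onto the space of admissible arrays $\eta$ has all diagonal entries equal to $(2n-1)/(n(n-1))\le3/n$. Hence $|\eta_{i,j}|\le\sigma:=\sqrt{3/(nq)}$. Some dyad has $|\eta_{i,j}+\eta_{j,i}+\rho|\le\sigma$, so $|\rho|\le3\sigma$. Thus every $R_\alpha\le25\sigma^2$, and the MLE exists with probability at least $1-4ne^{-nq/75}$.

### Discussion and comparison with previous work

Existence in growing dimension is classically proved by controlling Newton's method [Haberman (1977)]. Vojnović and Wang (2026, Proposition 3.4) construct an interior point by a least squares correction and apply concentration to each cell. A union bound of that kind pays for the number of cells and for the worst variance. In Theorem 5.1 each contrast is charged only its own leverage and its own variance, which is what makes Theorem 5.3 possible.

The Poisson clock argument behind Theorem 5.1 adapts matroid sampling arguments of Karger (1998) and Calinescu, Chekuri, Pál and Vondrák (2007) to unequal rates. The use of local packing numbers in the proof of Theorem 5.3 goes back to Le Cam (1973).

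## 6. Discussion and extensions

Our formulas for the sample complexity are two-sided when the cell probabilities are bounded below. Without that assumption, (5) and Theorem 4.2 remain valid, but their two sides need not match. The examples following (7) show that no function of $\kappa$ and $\delta$ alone can close this gap. Theorem 5.3 limits its statistical relevance: unless $\Lambda$ is small, no estimator recovers all the log-odds accurately.

The proofs of Theorems 3.1, 4.1, 4.2 and 5.1 never use the log-linear form of the cell probabilities. They therefore hold under misspecification, provided the trials are independent and $V$ is defined by (1).

We have not addressed the accuracy of the MLE when it exists, or the cost of computing $\kappa$ and $\chi$. The absolute constants in Theorems 4.2 and 5.3 have not been optimized.

## 7. Proofs

**Proof of Theorem 3.1.** We first show that
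$$
\mathbb P(v\in S)\le\mathbb P(v\in K)\le\mathbb P(v\in U). \tag{8}
$$

For the left inequality, replace the summands of (2), one trial at a time, by the line spanned by the selected contrast, or by $\{0\}$ if none is selected. Consider one replacement, in stratum $s$, and condition on the sum $K_0$ of all other current summands. If $v\in K_0$, then $v$ belongs to the total both before and after.

Otherwise, let $Y=\{y:v\in K_0+K_{s,y}\}$. Before the replacement, $v$ belongs to the total with probability $\sum_{y\in Y}p_{s,y}$. For $\alpha=\{y,y'\}$, the line $\mathbb Rz_\alpha$ is contained in $K_{s,y}\cup K_{s,y'}$. So $v\in K_0+\mathbb Rz_\alpha$ forces $\alpha$ to meet $Y$. By (3), the probability after the replacement is at most $\sum_{y\in Y}p_{s,y}$.

For the right inequality, replace the contribution to (2) of one whole stratum at a time by $\{0\}$ with probability $\epsilon_s$, and by $L_s$ otherwise. Again condition on the sum $K_0$ of the other summands, which is a polyhedral cone. If $v\in K_0$ or $v\notin K_0+L_s$, the replacement has no effect.

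In the remaining case, $v$ is outside the new total with probability exactly $\epsilon_s$. Choose $c$ with $c^\top v>0$ and $c^\top x\le0$ on $K_0$, and let $y$ maximize $c^\top a_{s,y}$. With probability at least $\epsilon_s$, all trials of the stratum fall in cell $y$. Then $c^\top x\le0$ on the old total, which therefore misses $v$. This proves (8).

Applying (8) to $v$ and $-v$ gives the first assertion. The lineality space of a finitely generated cone is spanned by the generators it contains. Hence each of $S$, $U$ and $K\cap(-K)$ is spanned by some of the $z_\alpha$. Choosing $v$ outside the finitely many proper subspaces of this form gives the second assertion. ∎

**Proof of Theorem 4.1.** If stratum $s$ has no empty cell, then $L_s\subseteq K$. So if the MLE does not exist, the strata with an empty cell contain a cut. The union bound gives the right side of (5).

For the left side, let $I$ be the random set of strata that are not deleted. Write $L(I)=\sum_{s\in I}L_s=U$ and $f=\mathbb P(U\ne\mathbb R^d)$, and put $r=1-1/b$.

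Run the following procedure. Start with $H=L(I)$ and visit the strata in a fixed order. If $L_s\subseteq H$, do nothing. Otherwise, with probability $r$ replace $H$ by $H+L_s$, and with probability $1-r$ mark $s$. Output the set of marked strata. The output is empty when $U=\mathbb R^d$, and cuts are nonempty, so
$$
\sum_{C\in\mathcal C}\mathbb P(\text{output}=C)\le f. \tag{9}
$$

Fix a cut $C$. By minimality, $L_s\not\subseteq L(C^c)$ for every $s\in C$. Suppose that $I\cap C=\varnothing$. Consider the run which, whenever it has a choice, marks $s$ if $s\in C$ and enlarges $H$ if $s\notin C$. Throughout this run $H\subseteq L(C^c)$, so every $s\in C$ is marked. There are at most $\operatorname{codim}L(I)$ enlargements. Therefore
$$
\mathbb P(\text{output}=C\mid I)\ge(1-r)^{|C|}\,r^{\operatorname{codim}L(I)}\qquad\text{if }I\cap C=\varnothing .
$$

The event $I\cap C=\varnothing$ has probability $\prod_{s\in C}\epsilon_s$. Given this event, $I$ has the unconditional law of $I\setminus C$. Unconditionally, $L(I)=\mathbb R^d$ with probability $1-f$, and then $\operatorname{codim}L(I\setminus C)\le(b-1)|C|$. Since $(1-r)r^{b-1}\ge\gamma$, we obtain
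$$
\mathbb P(\text{output}=C)\ge(1-f)\prod_{s\in C}\gamma\epsilon_s .
$$
By (9), $(1-f)\Phi(\gamma\epsilon)\le f$. Theorem 3.1 now gives (5).

For (6), put $x=be^\kappa(1-\delta)^N$. Since $\bar\epsilon_s\le b(1-\delta)^N$ and $A_k\le e^{\kappa k}$, we have $\Phi(\bar\epsilon)\le\sum_{k\ge1}x^k\le2x$ if $x\le1/2$. For $x>1/2$ the lower bound is trivial.

Next put $x'=\gamma e^\kappa\delta^N$. If $x'\ge1$, the size $k$ attaining $\kappa$ gives $\Phi(\gamma\epsilon)\ge(x')^k\ge x'$. The MLE then exists with probability at most $1/x'$. For $x'<1$ this bound is trivial. ∎

**Proof of Theorem 4.2(i).** Put $\xi=q\nu$, $\chi=\chi(\xi)$ and $\tau=N/4$. We may assume $\tau\ge256\chi$, since otherwise the bound exceeds one. The definition of $\chi$ gives
$$
\operatorname{codim}H\le\chi\,\xi(C(H)),\qquad M(w)\le e^{\chi w}. \tag{10}
$$

Take a Poisson process of strata with intensity $(N/2)\nu$, and let each point select a contrast as in Section 3. If $s\in C(H)$, the vectors $a_{s,y}$ fall into at least two classes modulo $H$. One class and its complement both have probability at least $q_s$, and one of them has probability at least $1/2$. So a point at $s$ selects a vector outside $H$ with probability at least $q_s/2$.

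For a measurable set $G$ of strata, let $S_G$ be the span of the vectors selected by the points outside $G$, and put
$$
Z(G)=\mathbb E\,2^{\operatorname{codim}S_G}\in[1,2^d].
$$

*Step 1.* For $B$ disjoint from $G$ and $x>0$, we claim that
$$
\mathbb E\Bigl[2^{\operatorname{codim}S_G}\,\mathbf 1\{\xi(B\cap C(S_G))\ge x\}\Bigr]\le e^{-\tau x/2}Z(G\cup B). \tag{11}
$$
Give the points in $B$ independent uniform arrival times in $[0,1]$. Let $H_u$ be the span of $S_{G\cup B}$ and the vectors that have arrived by time $u$, so that $H_1=S_G$. As long as $\xi(B\cap C(H_u))\ge x$, the quantity $2^{\operatorname{codim}H_u}$ is halved at rate at least $\tau x$. Once this condition fails, it fails at all later times. Hence
$$
e^{u\tau x/2}\,2^{\operatorname{codim}H_u}\,\mathbf 1\{\xi(B\cap C(H_u))\ge x\}
$$
is a supermartingale, which proves (11).

*Step 2.* Choose $G$ for which $Z(G)e^{-\tau\xi(G)/16}$ is at least half of its supremum over all measurable sets. Then, for every $B$ disjoint from $G$,
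$$
Z(G\cup B)\le2Z(G)e^{\tau\xi(B)/16},\qquad Z(G)\ge\tfrac12e^{\tau\xi(G)/16}. \tag{12}
$$
Let $\mathbb Q$ have density $2^{\operatorname{codim}S_G}/Z(G)$ with respect to $\mathbb P$, and let $W=\xi(C(S_G))$. By (10), $S_G\ne\mathbb R^d$ implies $W\ge1/\chi$.

*Step 3.* The event $1/\chi\le W<8\xi(G)$ is empty unless $\xi(G)>1/(8\chi)$. On this event, $\operatorname{codim}S_G\le8\chi\xi(G)\le\tau\xi(G)/32$. By (12), its $\mathbb Q$-probability is at most $2e^{-\tau\xi(G)/32}$. In either case,
$$
\mathbb Q\bigl(1/\chi\le W<8\xi(G)\bigr)\le2e^{-\tau/(256\chi)}. \tag{13}
$$

*Step 4.* Let $w\ge8\xi(G)$. Take a maximal separated subfamily of $\mathcal H(w)$, as in the definition of $M(w)$. If $w/2<W\le w$, some member $H$ satisfies $\xi(C(H)\triangle C(S_G))\le w/8$. The set $B=C(H)\setminus G$ then has
$$
\xi(B)\le w,\qquad \xi(B\cap C(S_G))\ge\frac w2-\frac w8-\frac w8=\frac w4 .
$$
A union bound over the subfamily, with (10), (11) and (12), gives
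$$
\mathbb Q(w/2<W\le w)\le2e^{\chi w}e^{-\tau w/8+\tau w/16}\le2e^{-\tau w/32}.
$$
Sum this over the integer powers of two with $w\ge\max\{8\xi(G),1/\chi\}$. The sum is at most $4e^{-\tau/(32\chi)}$. Together with (13),
$$
\mathbb Q(S_G\ne\mathbb R^d)\le6e^{-\tau/(256\chi)}.
$$

*Step 5.* We have $S_G\subseteq S_\varnothing$ and $\mathbb Q(S_G=\mathbb R^d)=\mathbb P(S_G=\mathbb R^d)/Z(G)\le\mathbb P(S_G=\mathbb R^d)$. So the last bound also holds for $\mathbb P(S_\varnothing\ne\mathbb R^d)$.

The process has at most $N$ points with probability at least $1/2$, and the probability of not spanning decreases with the number of points. Passing to exactly $N$ strata thus costs a factor of two. Theorem 3.1, applied conditionally on the strata, costs another factor of two. ∎

**Proof of Theorem 4.2(ii).** The hypothesis implies that the spaces $L_s$ of $N$ random strata span $\mathbb R^d$ with probability at least $1/2$. Take $\xi=\nu$, fix $H\in\mathcal H(w)$ and write $C=C(H)$.

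Spanning requires at least $(\operatorname{codim}H)/b$ of the draws to fall in $C$. Markov's inequality gives $J(w)\le2bNw$. In the same way, $Nw\ge1/2$ if $\mathcal H(w)$ contains a proper subspace.

Now let strata arrive as a Poisson process in time, at rate $\nu$. Put $t_0=16N$ and $t_1=t_0+128bt_0$. By Chebyshev's inequality, at least $3N$ strata arrive by time $t_0$ with probability at least $7/8$. Three independent batches of size $N$ all fail to span with probability at most $1/8$. Hence the arrivals up to time $t_0$ span with probability at least $3/4$. Also, with probability at least $3/4$, at most $4t_0w$ of them are in $C$.

Let $F_t$ be the sum of the spaces $L_s$ over arrivals outside $C$ up to time $t$. We have shown that
$$
\mathbb P(\operatorname{codim}F_{t_0}\le4bt_0w)\ge1/2 .
$$
Since $F_t\subseteq H$, we have $C(F_t)\supseteq C$. The dimension of $F_t$ jumps at rate $\nu(C(F_t)\setminus C)$, which is nonincreasing in $t$. Therefore
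$$
(t_1-t_0)\,\mathbb E\bigl[\nu(C(F_{t_1})\setminus C)\mid F_{t_0}\bigr]\le\operatorname{codim}F_{t_0}.
$$
By Markov's inequality, $\nu(C(F_{t_1})\triangle C)\le w/16$ with probability at least $1/4$.

Independently, no stratum of $C$ arrives by time $t_1$ with probability at least $e^{-t_1w}$. So the span $F$ of *all* arrivals up to time $t_1$ satisfies
$$
\mathbb P\bigl(\nu(C(F)\triangle C(H))\le w/16\bigr)\ge\tfrac14e^{-t_1w}.
$$
These events are disjoint as $H$ ranges over a separated subfamily, so $M(w)\le4e^{t_1w}$.

If $M(w)\ge2$, then $\mathcal H(w)$ contains a proper subspace, and $\log4\le3Nw$. Since $t_1\le2064\,bN$, in all cases $J(w)+\log M(w)\le2100\,bNw$. This proves (ii). The last assertion of the theorem follows by taking $q\equiv\delta$ in (i) and noting that $\chi(\nu)\ge J(1)=d\ge1$. ∎

The remaining proofs use a property of the leverages. Choose coordinates with $V=I$, and let $\Pi$ be the orthogonal projection onto a subspace $H$. Then (1) gives
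$$
\sum_{\alpha:\,z_\alpha\in H}\ell_\alpha\le\sum_\alpha\mu_\alpha|\Pi z_\alpha|^2=\dim H, \tag{14}
$$
with equality for $H=\mathbb R^d$.

**Lemma 7.1.** *Let each trial independently select at most one contrast, with arbitrary probabilities. Let $\zeta_\alpha$ be the expected number of selections of $\alpha$, and $S$ the span of the selected vectors.*

(a) $\mathbb E\operatorname{codim}S\le\sum_\alpha\ell_\alpha e^{-\zeta_\alpha/\ell_\alpha}$.

(b) *If $\sum_{z_\alpha\notin H}\zeta_\alpha\ge\lambda\operatorname{codim}H$ for every subspace $H$, then $\mathbb E\operatorname{codim}S\le de^{-\lambda}$.*

**Proof.** Given the span $H$ of all other selections, a trial with selection probabilities $\pi_\alpha$ raises the expected dimension by exactly $\sum_{z_\alpha\notin H}\pi_\alpha$. If it instead selects each $\alpha$ an independent Poisson$(\pi_\alpha)$ number of times, the expected gain is at most that sum. Replacing the trials one by one, it suffices to treat independent Poisson$(\zeta_\alpha)$ counts.

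For (a), generate the count of $\alpha$ by a Poisson process of rate $\ell_\alpha$ on $[0,u_\alpha]$, where $u_\alpha=\zeta_\alpha/\ell_\alpha$. Let $H(u)$ be the span of the vectors having a point in $[u,\infty)$, and put $g(u)=\mathbb E\dim H(u)$. The function $g$ is continuous, piecewise smooth and zero for large $u$. By (14), away from the points $u_\alpha$,
$$
-g'(u)=\sum_{u_\alpha>u}\ell_\alpha\,\mathbb P(z_\alpha\notin H(u))\ge\sum_{u_\alpha>u}\ell_\alpha-g(u).
$$
Thus $-(e^{-u}g)'\ge e^{-u}\sum_{u_\alpha>u}\ell_\alpha$. Integrating gives $g(0)\ge\sum_\alpha\ell_\alpha(1-e^{-u_\alpha})$, which is (a).

For (b), use Poisson processes of rates $\zeta_\alpha$ on $[0,1]$. The expected codimension $h(u)$ of the span at time $u$ satisfies $h(0)=d$ and $h'\le-\lambda h$. ∎

**Proof of Theorem 5.1.** With $\pi_\alpha=p_{s,y}p_{s,y'}$ we have $\zeta_\alpha=\mu_\alpha$ and $\zeta_\alpha/\ell_\alpha=1/R_\alpha$. Lemma 7.1(a) gives $\mathbb P(S\ne\mathbb R^d)\le\Lambda$, and the first claim follows from Theorem 3.1.

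By (14), $D$ is at most the total leverage of the nonestimable contrasts. Theorem 3.1 then gives
$$
\mathbb ED\le2\sum_\alpha\ell_\alpha\,\mathbb P(z_\alpha\notin S).
$$
The terms with $R_\alpha>1$ contribute at most $e\Lambda$ to the sum.

For the other terms, mark each selection of $\alpha$ independently with probability $\min\{R_\alpha,1\}$, and let $S'$ be the span of the unmarked selections. The marked selections that lie outside the span of all other selections are linearly independent modulo $S'$. For each trial, the span of the other selections is independent of that trial and contained in $S$. Hence
$$
\mathbb E\operatorname{codim}S'\ge\sum_{R_\alpha\le1}\mu_\alpha R_\alpha\,\mathbb P(z_\alpha\notin S).
$$
Lemma 7.1(a), with $\zeta_\alpha=\mu_\alpha(1-R_\alpha)_+$, bounds the left side by $e\Lambda$. Therefore $\mathbb ED\le4e\Lambda\le11\Lambda$. ∎

**Proof of Theorem 5.2.** For each $s$, draw independent copies $X_s^1,\dots,X_s^k$ of $X_s$ and pick one uniformly at random. The sum of the picks has the law of $T$. Given the copies, this is a product-multinomial model with $\theta=0$ and $N_s=1$. Almost surely its polytope lies in the convex support of $T$, and its information matrix $V_k$ tends to $V$ as $k\to\infty$.

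When $V_k$ is nonsingular, Theorem 5.1 bounds the conditional probability in question by
$$
\sum_s\frac1{k^2}\sum_{i,j}\varphi\bigl((X_s^i-X_s^j)^\top V_k^{-1}(X_s^i-X_s^j)\bigr).
$$
Since $0\le\varphi'\le1$ and the second moments are finite, replacing $V_k$ by $V$ changes this sum by $o(1)$ almost surely. By the strong law for $U$-statistics, the sum converges to the stated bound. The conditional probabilities are at most one, so the reverse Fatou lemma completes the proof. ∎

**Proof of Theorem 5.3.** Choose coordinates with $V=I$ at $\theta$, and let $B(t)$ be the Euclidean ball of radius $t$ about the origin.

*Step 1.* Suppose that $h_1,\dots,h_M\in B(t)$ satisfy $\|h_i\|\le4\varepsilon$ and $\|h_i-h_j\|>2\varepsilon$ for $i\ne j$. We claim that $M\le e^{12t^2}$.

For $0\le u\le2$, each cell probability at $\theta+uh_i$ is at most $e^{8\varepsilon}$ times its value at $\theta$. By (1), the information there is at most $e^{16\varepsilon}I\preceq2I$. If $\psi$ is the log-partition function, it follows that
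$$
\mathbb E_\theta\Bigl(\frac{d\mathbb P_{\theta+h_i}}{d\mathbb P_\theta}\Bigr)^2=e^{\psi(\theta+2h_i)-2\psi(\theta+h_i)+\psi(\theta)}\le e^{2t^2}.
$$
The events $\{\|\tilde\theta-\theta-h_i\|\le\varepsilon\}$ are disjoint. By the Cauchy–Schwarz inequality, each has $\mathbb P_\theta$-probability at least $(9/16)e^{-2t^2}$. Thus $M\le(16/9)e^{2t^2}$. If $M\ge2$, then $e^{2t^2}\ge9/8$, and the claim follows from $16/9\le(9/8)^5$. The case $M=1$ is trivial.

*Step 2.* Let $\mathcal N(t)$ be the least number of closed $\|\cdot\|$-balls of radius $2\varepsilon$, centered in $B(t)$, that cover $B(t)$. By scaling, $B(t)$ is covered by $\mathcal N(t/2)$ balls of radius $4\varepsilon$ centered in $B(t)$.

After subtracting its center, the part of $B(t)$ in one such ball lies in $B(2t)\cap\{\|h\|\le4\varepsilon\}$. By Step 1, a maximal subset of this part with mutual distances above $2\varepsilon$ has at most $e^{48t^2}$ points, and it covers the part at radius $2\varepsilon$. Hence $\mathcal N(t)\le e^{48t^2}\mathcal N(t/2)$. Since $\mathcal N(t)=1$ for small $t$, iteration gives
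$$
\mathcal N(t)\le e^{64t^2}. \tag{15}
$$

*Step 3.* For $u>0$, let $k(u)=\sum_{R_\alpha\ge1/u}\ell_\alpha$. Suppose that $k(u)>0$, and put $r=\lceil k(u)/2\rceil$. We choose contrasts $\alpha_1,\dots,\alpha_r$ successively. Let $\Pi_j$ be the projection onto the orthogonal complement of $z_{\alpha_1},\dots,z_{\alpha_{j-1}}$. For $j\le r$, the identity in (14) gives
$$
\sum_{R_\alpha\ge1/u}\mu_\alpha|\Pi_jz_\alpha|^2\ge k(u)-(j-1)>\frac12\sum_{R_\alpha\ge1/u}\mu_\alpha R_\alpha .
$$
So we can choose $\alpha_j$ with $|\Pi_jz_{\alpha_j}|^2>1/(2u)$. Let $v_j$ be the unit vector in the direction of $\Pi_jz_{\alpha_j}$. Then $z_{\alpha_i}^\top v_i>(2u)^{-1/2}$, and $z_{\alpha_i}^\top v_j=0$ for $i<j$.

With $t=\varepsilon\sqrt{32u}$, the points $0,tv_1,\dots,tv_r$ lie in $B(t)$ and have mutual $\|\cdot\|$-distances above $4\varepsilon$. By (15),
$$
r+1\le e^{2048\varepsilon^2u}\le e^{u/2}.
$$
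Therefore $k(u)\le2e^{u/2}$ for all $u$, and $k(u)=0$ for $u<u_0:=\log2/(2048\varepsilon^2)$. Finally,
$$
\Lambda=\int_0^\infty e^{-u}k(u)\,du\le4e^{-u_0/2}=4\cdot2^{-1/(64\varepsilon)^2},
$$
and Theorem 5.1 gives the bound on the probability. ∎

**Proof of Corollary 5.4.** Given a subspace $H$, form the graph on all $n$ nodes whose edges are the sampled dyads with $z_{i,j}\in H$. If it has $k$ bipartite components, its incidence matrix has rank $n-k$, so $k\ge\operatorname{codim}H$.

For each bipartite component, let $c$ equal $1$ and $-1$ on its two sides and $0$ elsewhere. The set of sampled dyads with $c_i+c_j\ne0$ contains a cut. Each of these dyads touches the component and has $z_{i,j}\notin H$. A dyad touches at most two components, so
$$
\sum_{z_{i,j}\notin H}\mu_{i,j}\ge\frac{k\lambda}2\ge\frac\lambda2\operatorname{codim}H .
$$
The result follows from Lemma 7.1(b) and Theorem 3.1. ∎
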